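\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ridge}{\mathrm{Ridge}}
\newcommand{\Reg}{\mathrm{Regret}_{\mathrm{Asymmetric},T}}

\title{Sharp Rates for Length Generalization in Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much an online predictor loses by reading only the last $L$ of $T$ tokens. Existing Asymmetric-Regret bounds against spectral filtering assume data from a noiseless linear dynamical system. We remove this assumption. On every sequence with bounded inputs and increments, our algorithm's loss is within a factor $1+O(\log^2(T)/L)$ of that of the best full-context spectral filter, up to a polylogarithmic additive term. No fixed predictor with context $L$ achieves a better order. For noiseless systems with a positive semidefinite transition matrix, a second algorithm has total loss $O(1+16^{-L}T)$, again with a matching lower bound. Context $\frac14\log_2T$ thus gives constant regret, where the best previous short-context bound was $O(\log^2T)$.
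\end{abstract}

\section{Introduction}

In sequence prediction a learner repeatedly guesses the next element of a sequence and pays for its error. The cost of a guess grows with the \emph{context length}, the number of past tokens that the predictor reads. Many signals have a memory far longer than any affordable context, so it matters how much accuracy a short context gives up.

\citet{marsden2024} formalized this question through the \emph{Asymmetric-Regret}, which compares a short-context learner with a long-context benchmark. Their benchmark is spectral filtering \citep{hsz}, a class that captures linear dynamical systems (LDS) with arbitrarily long memory. They prove regret $\tilde O(\sqrt T)$ with context $T^q$ when the data come from a noiseless LDS, the inputs are well conditioned, and the eigenvalues lie in $[0,1]$ and avoid an interval near $1$. With a second autoregressive term, the excluded interval disappears for $q\ge1/3$. Later, \citet{mh2026} obtained total loss $O(\log^2T)$ with context $O(\log T)$ for noiseless systems with bounded outputs.

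Both results need data that an LDS explains exactly. This leaves two questions. Can a short context compete with a long one on \emph{arbitrary} data? And what is the exact price of context $L$, with and without noise? We answer the first positively and give matching upper and lower bounds for the second.

\subsection{Our Contributions}

The learner sees inputs $u_t\in\R^d$ with $\norm{u_t}\le1$ and predicts outputs $y_t\in\R^{\dout}$ under the squared loss. Let $\OPT$ be the total loss of the best spectral filtering predictor with full context $T$. In this subsection the benchmark has $k=\lceil6\log^2T\rceil$ filters and bounded weights. Our main result assumes no generating model.

\begin{theorem}[see Theorem~\ref{thm:main}]\label{thm:intro1}
Let $\norm{y_t-y_{t-1}}=O(1)$ for all $t$. If $L$ is at least a sufficiently large multiple of $\log^2T$, then Algorithm~\ref{alg:flat} with context length $L$ satisfies
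\[
\Reg\le O\left(\frac{\log^2T}{L}\,\OPT+d\log^3T\right).
\]
\end{theorem}

Since $\OPT=O(T)$, context $\sqrt T$ gives regret $\tilde O(\sqrt T)$ on every such sequence, and any context $L=\omega(\log^2T)$ gives sublinear regret. The leading term is sharp, including both logarithms. A lower bound must stop the learner from storing recent history in its weights, so we state it for \emph{delayed} learners, whose weights lag by $3L$ rounds. These include all fixed predictors.

\begin{theorem}[see Theorem~\ref{thm:lower}]
Fix $q\in(0,1)$. On some scalar sequence with bounded increments, any given delayed learner with context $T^q$ has expected Asymmetric-Regret $\Omega(T^{1-q}\log^2T)$. For $q<1/2$, a delayed version of Algorithm~\ref{alg:flat} attains this rate.
\end{theorem}

In the noiseless setting of the earlier work, the price of a short context falls exponentially in $L$, and the cost of learning does not depend on $T$.

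\begin{theorem}[see Theorems~\ref{thm:noiseless} and~\ref{thm:noiselesslower}]
Let the outputs come from a noiseless LDS with $0\preceq A\preceq I$, bounded $B,C,D$, and any hidden dimension. With context length $L\ge3$, Algorithm~\ref{alg:cascade} satisfies
\[
\Reg\le\sum_{t=1}^T\norm{y_t-\hat y_t}^2=O\left(d+16^{-L}T\right).
\]
It changes its predictor $O(dL^3)$ times, and the loss bound is optimal among learners with this property.
\end{theorem}

So context $\frac14\log_2T+O(1)$ yields regret $O(d)$. No eigenvalue in $[0,1]$ is excluded, the inputs need not be well conditioned, and the outputs may grow with $t$. Theorem~\ref{thm:wedge} also removes the factor $\log^2T$ for the complex spectra treated by \citet{mh2026}, provided the outputs stay bounded until time $2T$.

\subsection{Related Work}

Spectral filtering is due to \citet{hsz}, and the problem studied here to \citet{marsden2024}. The idea of convolving the outputs with a monic polynomial that is small on the spectrum is the sequence preconditioning of \citet{usp}. Both of our algorithms use it, and Lemma~\ref{lem:usp} is their identity.

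The closest result is that of \citet{mh2026}. They combine preconditioning with the forecaster of \citet{vovk} and \citet{aw}. For scalar noiseless systems with bounded outputs whose eigenvalues avoid a wedge of half-angle $\delta$, they obtain total loss $O(\delta^{-4}\log^2T)$. Their polynomials can amplify the benchmark's errors by a power of $T$, so that analysis does not give Theorem~\ref{thm:intro1}. \citet{ranmilo} obtain polylogarithmic loss for systems with a few unstable modes, using filters of full length. \citet{pai} obtain logarithmic regret for an observable LDS with bounded noise, against stabilizing Luenberger predictors.

A $1/L$ price for short context is known for stochastic sources. \citet{sharan} prove it for hidden Markov models and \citet{park} for continuous state spaces. Those bounds concern the expected log loss of the true posterior and grow with the size or dimension of the state space. Ours holds for individual sequences and is attained by an online algorithm.

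Several of our tools are classical. \citet{halasz} constructed polynomials of degree $m$ with $h(0)=1$, $h(1)=0$ and modulus $1+O(1/m)$ on the unit circle. Products of such polynomials, and the resulting factor $\exp(O(s^2/L))$ for $s$ zeros, are familiar in approximation theory \citep{totik,bks}. Lemma~\ref{lem:flat} is an explicit construction of this kind. Lemma~\ref{lem:ridge} and its use with clipping follow \citet{zk}. Updating only on mistakes follows the second-order perceptron \citep{ccg}, and combining learners across accuracy scales is related to the method of \citet{dg}. Theorem~\ref{thm:lower} uses the argument behind the van Trees inequality \citep{gl}.

\section{Background and Setting}

In round $t=1,\dots,T$ the learner has seen $u_0,\dots,u_{t-1}$ and $y_1,\dots,y_{t-1}$. It predicts $\hat y_t$ and pays $\norm{y_t-\hat y_t}^2$. We assume $T\ge10$ and $\norm{u_t}\le1$ throughout. We set $u_t=0$ for $t<0$ and $y_t=0$ for $t\le0$, and write $\Delta_t=y_t-y_{t-1}$. Unmarked norms are Euclidean or operator norms, and $\log$ is the natural logarithm. For a polynomial $P$, the sum of the absolute values of its coefficients is $\norm P_1$.

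A noiseless LDS generates its outputs by
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t,\qquad y_{t+1}=Cx_t+Du_t,\qquad x_t=0\ \text{ for }t\le0.
\end{equation}
For a list $S$ of pairs $(f,z)$ and $\lambda>0$, let $\Ridge_\lambda(S)$ be the matrix $W$ that minimizes $\lambda\norm W_F^2+\sum_{(f,z)\in S}\norm{z-Wf}^2$.

\subsection{Context Length and the Asymmetric-Regret}

A \emph{predictor with context length $L$} is a function of the window $(u_{t-i},y_{t-i})_{i=1}^L$. A learner with context length $L$ selects such a predictor $\pi_t$ in each round and applies it to the current window.

\begin{definition}[\citealp{marsden2024}]
The Asymmetric-Regret of a learner with context length $L$ against a class $\Pi$ of predictors with context length $T$ is
\[
\Reg=\sum_{t=1}^T\norm{y_t-\hat y_t}^2-\min_{\pi\in\Pi}\sum_{t=1}^T\norm{y_t-\hat y_t^\pi}^2 .
\]
\end{definition}

An unrestricted learner could compute a full-context forecast and select the constant predictor with that value. Lower bounds on context length therefore need a restriction on how $\pi_t$ is chosen. We use two, and a fixed predictor satisfies both.

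\begin{definition}
A learner with context length $L$ is \emph{delayed} if $\pi_t$ depends only on $(u_j,y_j)_{j\le t-3L}$ and on internal randomness. It \emph{makes at most $K$ changes} if, on every run, $\pi_{t+1}\ne\pi_t$ for at most $K$ values of $t$.
\end{definition}

\subsection{Spectral Filtering}

Let $\mu_\alpha=(1-\alpha)(1,\alpha,\dots,\alpha^{T-1})^\top$ and $H_T=\int_0^1\mu_\alpha\mu_\alpha^\top\,d\alpha$. Let $\sigma_1\ge\dots\ge\sigma_T$ be the eigenvalues of $H_T$, with orthonormal eigenvectors $\phi_i$. The filters are $v_i=\sigma_i^{1/4}\phi_i$, with coordinates indexed from $0$. For $k\le T$ and $r>0$, our benchmark consists of the predictors
\[
\hat y_t^M=y_{t-1}+\sum_{i=1}^kM_i\sum_{j=0}^{T-1}v_i(j)\,u_{t-1-j},\qquad
M\in\K_r=\{[M_1,\dots,M_k]:\norm{M_i}_F\le r\}.
\]
Write $\Loss(M)=\sum_{t=1}^T\norm{y_t-\hat y_t^M}^2$ and $\OPT=\min_{M\in\K_r}\Loss(M)$. We use three known properties of the filters.

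\begin{lemma}[\citealp{hsz}, Appendix E]\label{lem:hsz}
For all $i\le T$ and $\alpha\in[0,1]$,
\[
\sigma_i\le10^6e^{-\pi^2i/(4\log T)},\qquad|\phi_i^\top\mu_\alpha|\le(6\sigma_i)^{1/4},\qquad\norm{v_i}_1=O(\log T).
\]
\end{lemma}

\section{Learning with a Short Context: Arbitrary Sequences}

Truncating a spectral filter discards a slowly decaying tail. Algorithm~\ref{alg:flat} first convolves the filters and the targets with a fixed polynomial that makes this tail negligible. The polynomial is a power of
\begin{equation}\label{eq:h}
h_m(z)=1-\sum_{j=1}^mw_jz^j,\qquad w_j=\binom{m+2-j}{2}\Big/\binom{m+2}{3},
\end{equation}
which subtracts a weighted moving average from a sequence.

\begin{algorithm}[ht]
\caption{Spectral Filtering with Flat Preconditioning}\label{alg:flat}
\begin{algorithmic}[1]
\STATE {\bf Input:} $T,L,k,Y,\lambda$. Set $s=\lceil6\log_2T\rceil$, $m=\lfloor(L-1)/s\rfloor$, $n=ms$ and $S=\emptyset$.
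\STATE Let $p(z)=h_m(z)^s=\sum_{j=0}^np_jz^j$ and $(p*v_i)(j)=\sum_{l=0}^{\min(j,n)}p_l\,v_i(j-l)$.
\FOR{$t=1,\dots,T$}
\STATE Let $f_t\in\R^{kd}$ stack the vectors $\sum_{j=0}^{n-1}(p*v_i)(j)\,u_{t-1-j}$ for $i=1,\dots,k$.
\STATE With $M^t=\Ridge_\lambda(S)$, compute
\begin{equation}\label{eq:short}
\tilde y_t=y_{t-1}-\sum_{j=1}^np_j\Delta_{t-j}+M^tf_t .
\end{equation}
\STATE Predict the projection $\hat y_t$ of $\tilde y_t$ onto the ball of radius $Y$ around $y_{t-1}$.
\STATE Observe $y_t$ and append $(f_t,z_t)$ to $S$, where $z_t=\sum_{j=0}^np_j\Delta_{t-j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The context length is $n+1\le L$. The autoregressive coefficients are fixed in advance, so the algorithm learns exactly as many parameters as the benchmark has. The ridge solution can be maintained by rank-one updates without storing $S$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $s=\lceil6\log_2T\rceil$ and $7s^2\le L\le T$. For all $k\le T$, all $r,\lambda>0$, and every sequence with $\norm{\Delta_t}\le Y$, Algorithm~\ref{alg:flat} satisfies
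\[
\Reg\le\frac{14s^2}{L}\,\OPT+\frac{3r^2}{T}+\lambda kr^2+4Y^2kd\log\left(1+\frac{c_0T\log^4T}{\lambda d}\right).
\]
If a separate list $S$ is kept for each residue of $t$ modulo $3L$, then the algorithm is delayed, and the bound holds with its last two terms multiplied by $3L$.
\end{theorem}

Taking $\lambda=1$ gives Theorem~\ref{thm:intro1}. Taking $\lambda=\sqrt T$ and using $\log(1+x)\le x$ gives $\tilde O(\OPT/L+k(r^2+Y^2)\sqrt T)$. Like the bound of \citet{marsden2024}, this has no dependence on $d$. Note also that $\OPT\le\Loss(0)\le Y^2T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $T$. Let $6\log^2T\le k\le T$, $r\ge2$, $\log^2T\le L\le T/6$ and $\nu\in[1/T,1]$, with $L/\nu^2\ge e^{30}$. There are a distribution over scalar sequences with $|\Delta_t|\le2$ and a fixed $M^\circ\in\K_r$ such that $\E\,\Loss(M^\circ)\le\nu^2T$ and every delayed learner with context length $L$ has
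\[
\E\sum_{t=1}^T(y_t-\hat y_t)^2\ge\E\,\Loss(M^\circ)+c_1\frac{\log^2(L/\nu^2)}{L}\,\nu^2T .
\]
\end{theorem}

The learner may be nonlinear and may know the distribution. With $\nu=1$ and $L=T^q$ the regret is $\Omega(T^{1-q}\log^2T)$. For $q<1/2$ and $k=O(\log^2T)$, the delayed bound in Theorem~\ref{thm:main} has the same order. With $\nu=T^{-1/4}$, every fixed predictor loses a factor $1+\Omega(\log^2(T)/L)$ against $M^\circ$, over the whole range of $L$.

\subsection{High Level Proof Overview}

Fix benchmark weights $M$ with errors $\varepsilon_t$. If we use the same $M$ in \eqref{eq:short}, the error becomes $(p*\varepsilon)_t$ plus a truncation term. The first part is governed by the modulus of $p$ on the unit circle. The second is governed by the reversed polynomial $\alpha^np(1/\alpha)$ on $[0,1]$. Each factor $h_m$ at least halves the latter and multiplies the energy of $\varepsilon$ by at most $1+3/m$. With $s\approx\log T$ factors of degree $m\approx L/s$, the truncation term is negligible and the loss grows by a factor $1+O(s^2/L)$. This holds for every $M$ and every $\varepsilon$, so no system has to be recovered. Appendix~\ref{app:main} gives the proof.

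For the lower bound, we drive about $\log T$ slow modes with random inputs. Inputs just before the window can then create, inside the window, any small polynomial trend of degree about $\log T$ in a rescaled time variable. Such a trend can be concentrated on the last $L/\log^2T$ steps. The learner must estimate its height from that many noisy observations, which costs $\log^2(T)/L$ times the noise variance. Appendix~\ref{app:lower} gives the proof.

\section{Constant Regret for Noiseless Linear Dynamical Systems}

Without noise, flatness on the circle is unnecessary and Chebyshev polynomials give a much shorter context. The usual analysis of a single regression of degree $\log T$ gives loss $O(\log^2T)$. Algorithm~\ref{alg:cascade} runs one regression for every degree. Level $n$ aims at accuracy $4^{-n}$ and misses it only $O(dn^2)$ times. It may move the forecast of the previous level only by $O(4^{-n})$, so the costs of all misses form a convergent series.

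\begin{algorithm}[ht]
\caption{Multiscale Preconditioned Regression}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\epsilon_0>0$, $a\ge1$, and real monic polynomials $P_n(\alpha)=\sum_{j=0}^{\ell_n}p_{n,j}\alpha^{\ell_n-j}$ for $n=1,\dots,N$.
\STATE Set $\epsilon_n=4^{-n}\epsilon_0$, $\lambda_n=e^{-6an}$ and $S_n=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE Set $\hat y_t^0=2y_{t-1}-y_{t-2}$.
\FOR{$n=1,\dots,N$}
\STATE Let $f_t^n$ stack $u_{t-1},\dots,u_{t-1-\ell_n}$, and set $\tilde y_t^n=-\sum_{j=1}^{\ell_n}p_{n,j}y_{t-j}+\Ridge_{\lambda_n}(S_n)f_t^n$.
\STATE Let $\hat y_t^n$ be the projection of $\tilde y_t^n$ onto the ball of radius $2\epsilon_{n-1}$ around $\hat y_t^{n-1}$.
\ENDFOR
\STATE Predict $\hat y_t=\hat y_t^N$ and observe $y_t$.
\STATE For each $n$ with $\norm{y_t-\tilde y_t^n}>2\epsilon_n$ (a \emph{mistake} at level $n$), append $(f_t^n,\sum_{j=0}^{\ell_n}p_{n,j}y_{t-j})$ to $S_n$.
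\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal T_n$ be the monic Chebyshev polynomial of degree $n\ge1$ for $[0,1]$. Its roots lie in $[0,1]$, and its maximum modulus there is $2\cdot4^{-n}$. This value is attained with alternating signs at $n+1$ points.

\begin{theorem}\label{thm:noiseless}
Suppose \eqref{eq:lds} holds with $0\preceq A\preceq I$, $\norm B\norm C\le\kappa$ and $\norm D\le\kappa$. For $L\ge3$, run Algorithm~\ref{alg:cascade} with $N=L-3$, $P_n(\alpha)=(\alpha-1)^2\mathcal T_n(\alpha)$, $\epsilon_0=7\kappa$ and $a=4$. It has context length $L$, makes at most $80dL^3$ changes, and satisfies
\[
\sum_{t=1}^T\norm{y_t-\hat y_t}^2=O\left(\kappa^2\left(d+16^{-L}T\right)\right)
\]
with an absolute implied constant. The same bound holds for its Asymmetric-Regret against any class.
\end{theorem}

\begin{theorem}\label{thm:noiselesslower}
Let $L\ge3$ and $d\le\min(\dout,T)$. Consider a learner with context length $L$ that makes at most $K$ changes on the systems of Theorem~\ref{thm:noiseless}. For some such system and some inputs, its expected total loss is at least
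\[
\kappa^2\max\left\{d,\ 32\cdot16^{-L}\bigl(T-(2K+1)(L+1)\bigr)\right\}.
\]
For $K\le80dL^3$ this is $\Omega(\kappa^2(d+16^{-L}T))$.
\end{theorem}

For such learners and fixed $d$, context $\frac14\log_2T-O(1)$ is therefore necessary and sufficient for bounded total loss. The same algorithm handles complex eigenvalues. For $\delta\in(0,\pi)$, let $\mathcal W_\delta=\{z:|z|\le1,\ |\arg z|\le\pi-\delta\}$, with the origin included.

\begin{theorem}\label{thm:wedge}
Suppose \eqref{eq:lds} holds with $A=U\Lambda U^{-1}$, where $\Lambda$ is diagonal with entries in $\mathcal W_\delta$. Suppose $\norm{CU}\norm{U^{-1}B}\le\kappa$, $\norm D\le\kappa$, and $\norm{y_t}\le\kappa$ for $t\le2T$. For $L\ge3$, Algorithm~\ref{alg:cascade} with parameters depending only on $\delta,\kappa,L$ has context length at most $L$ and satisfies
\[
\sum_{t=1}^T\norm{y_t-\hat y_t}^2=O_\delta\left(\kappa^2\left(d+e^{-c_2\delta^2L}\,T\right)\right),
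\]
where $c_2>0$ is an absolute constant.
\end{theorem}

These three theorems are proved in Appendix~\ref{app:noiseless}.

\section{Discussion}

Length generalization against spectral filtering needs no model of the data. Every full-context spectral filter has a short-context counterpart with the same weights, at a relative cost of $\Theta(\log^2(T)/L)$. On noiseless systems the cost is $\Theta(16^{-L})$ per round, and learning adds only a constant. Our predictors use up to $L$ past outputs, as the definition of context length permits, whereas those of \citet{marsden2024} use one or two.

Some questions remain. For delayed learners our bounds match only when $q<1/2$. We do not track the dependence on $\delta$ in the leading constant of Theorem~\ref{thm:wedge}, and that theorem needs bounded outputs beyond the horizon. Finally, we have not optimized numerical constants or tested the algorithms empirically.

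\begin{thebibliography}{99}

\bibitem[Azoury and Warmuth(2001)]{aw}
K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Borichev et~al.(2019)]{bks}
A. Borichev, A. Kononova, and M. Sodin. Notes on the Szeg\H{o} minimum problem. II. Singular measures. arXiv:1902.00872, 2019.

\bibitem[Cesa-Bianchi et~al.(2005)]{ccg}
N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. \emph{SIAM Journal on Computing}, 34, 2005.

\bibitem[Daskalakis and Golowich(2022)]{dg}
C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. In \emph{STOC}, 2022.

\bibitem[Gill and Levit(1995)]{gl}
R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

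\bibitem[Hal\'asz(1983)]{halasz}
G. Hal\'asz. On the first and second main theorem in Tur\'an's theory of power sums. In \emph{Studies in Pure Mathematics}. Birkh\"auser, 1983.

\bibitem[Hazan et~al.(2017)]{hsz}
E. Hazan, K. Singh, and C. Zhang. Learning linear dynamical systems via spectral filtering. In \emph{NeurIPS}, 2017. arXiv:1711.00946.

\bibitem[Marsden et~al.(2024)]{marsden2024}
A. Marsden, E. Dogariu, N. Agarwal, X. Chen, D. Suo, and E. Hazan. Provable length generalization in sequence prediction via spectral filtering. arXiv:2411.01035, 2024.

\bibitem[Marsden and Hazan(2025)]{usp}
A. Marsden and E. Hazan. Universal sequence preconditioning. arXiv:2502.06545, 2025.

\bibitem[Marsden and Hazan(2026)]{mh2026}
A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

\bibitem[Pai and Zheng(2026)]{pai}
C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

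\bibitem[Park and Tu(2026)]{park}
S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.

\bibitem[Ran-Milo et~al.(2026)]{ranmilo}
Y. Ran-Milo, A. Assos, and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

\bibitem[Sharan et~al.(2018)]{sharan}
V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In \emph{STOC}, 2018.

\bibitem[Totik(2012)]{totik}
V. Totik. Polynomials with zeros and small norm on curves. \emph{Proceedings of the AMS}, 140:3531--3539, 2012.

\bibitem[Vovk(2001)]{vovk}
V. Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\bibitem[Zhdanov and Kalnishkan(2013)]{zk}
F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 473, 2013.

\end{thebibliography}

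\appendix

\section{Length Generalization for Arbitrary Sequences}\label{app:main}

Theorem~\ref{thm:main} follows from two lemmas proved below. Lemma~\ref{lem:ridge} compares the algorithm with the best fixed weights in \eqref{eq:short}. Lemma~\ref{lem:short} compares those with the full-context benchmark.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $p_0=1$, we have $y_t-\tilde y_t=z_t-M^tf_t$. The ball onto which we project contains $y_t$, so $\norm{y_t-\hat y_t}^2\le\min\{\norm{z_t-M^tf_t}^2,4Y^2\}$. With $\chi_t\ge0$ as in Lemma~\ref{lem:ridge}, this gives
\[
\norm{y_t-\hat y_t}^2\le\frac{\norm{z_t-M^tf_t}^2}{1+\chi_t}+4Y^2\frac{\chi_t}{1+\chi_t}.
\]
Let $M^*\in\K_r$ attain $\OPT$. Summing over $t$ and applying Lemma~\ref{lem:ridge},
\[
\sum_t\norm{y_t-\hat y_t}^2\le\sum_t\norm{z_t-M^*f_t}^2+\lambda kr^2+4Y^2kd\log\left(1+\frac{\sum_t\norm{f_t}^2}{\lambda kd}\right).
\]
The two estimates of Lemma~\ref{lem:short} now give the bound.

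With $3L$ lists, $M^t$ depends only on the pairs from rounds $t-3L,t-6L,\dots$, so the learner is delayed. Apply the last display to each residue class with the same $M^*$, add the results, and then use Lemma~\ref{lem:short}.
\end{proof}

\subsection{Online Ridge Regression}

\begin{lemma}\label{lem:ridge}
Let $(f_t,z_t)_{t=1}^K$ be any pairs with $f_t\in\R^J$. Let $W_t=\Ridge_\lambda((f_j,z_j)_{j<t})$, $V_t=\lambda I+\sum_{j<t}f_jf_j^\top$ and $\chi_t=f_t^\top V_t^{-1}f_t$. Then
\begin{align*}
\sum_t\frac{\norm{z_t-W_tf_t}^2}{1+\chi_t}&=\min_W\Bigl\{\lambda\norm W_F^2+\sum_t\norm{z_t-Wf_t}^2\Bigr\},\\
\sum_t\frac{\chi_t}{1+\chi_t}&\le J\log\Bigl(1+\frac{\sum_t\norm{f_t}^2}{\lambda J}\Bigr).
\end{align*}
\end{lemma}

\begin{proof}
The ridge objective on the first $t-1$ pairs equals its minimum plus $\norm X_F^2$, where $X=(W-W_t)V_t^{1/2}$. Put $b=z_t-W_tf_t$ and $g=V_t^{-1/2}f_t$. Adding the next pair raises the minimum by
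\[
\min_X\{\norm X_F^2+\norm{b-Xg}^2\}=\norm b^2/(1+\chi_t),
\]
attained at $X=bg^\top/(1+\chi_t)$. Summing proves the identity.

Next, $\chi_t/(1+\chi_t)\le\log(1+\chi_t)=\log(\det V_{t+1}/\det V_t)$. These terms sum to $\log\det(V_{K+1}/\lambda)$, and the AM--GM inequality for the eigenvalues gives the second claim.
\end{proof}

\subsection{A Flat Preconditioner}

\begin{lemma}\label{lem:flat}
For $m\ge3$, the polynomial $h_m$ of \eqref{eq:h} satisfies $|h_m(z)|^2\le1+3/m$ for $|z|=1$. Its reversal satisfies $|\alpha^m-\sum_{j=1}^mw_j\alpha^{m-j}|\le1/2$ for $\alpha\in[0,1]$.
\end{lemma}

\begin{proof}
The identities $\sum_{j=1}^m\binom{m+2-j}2=\binom{m+2}3$ and $\sum_{j=1}^mj\binom{m+2-j}2=\binom{m+3}4$ give
\[
\sum_{j=1}^mw_j=1,\qquad\sum_{j=1}^mjw_j=\frac{m+3}4 .
\]
Extend the formula for $w_j$ to $w_0=3/m$, and set $w_j=0$ for $j>m$. For a sequence $x$ write $x_l''=x_l-2x_{l+1}+x_{l+2}$. Then $w_l''=1/\binom{m+2}3$ for $0\le l\le m$ and $w_l''=0$ for $l>m$, so $w''$ is nonincreasing.

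For $l\ge0$ define $b_l=w_l-\sum_{j\ge1}w_jw_{j+l}$. This vanishes for $l>m$, and
\[
b_l''=\sum_{j\ge1}w_j(w_l''-w_{j+l}'')\ge0 .
\]
Summing twice gives $b_l=\sum_{j\ge l}(j+1-l)b_j''$. Hence, for $z=e^{i\theta}$,
\[
b_0+2\sum_{l\ge1}b_l\cos l\theta=\sum_{j\ge0}b_j''\,|1+z+\dots+z^j|^2\ge0 .
\]
Expanding the square shows that $|h_m(z)|^2=1+w_0-b_0-2\sum_{l\ge1}b_l\cos l\theta$, which is therefore at most $1+3/m$.

For $\alpha\in[0,1]$, the numbers $(1-\alpha)\alpha^l$ with $0\le l<m$ are nonincreasing and sum to at most $1$. The last $j$ of them sum to $\alpha^{m-j}-\alpha^m$, so this difference lies in $[0,j/m]$. Thus
\[
0\le\sum_{j=1}^mw_j\alpha^{m-j}-\alpha^m\le\sum_{j=1}^m\frac{jw_j}m=\frac{m+3}{4m}\le\frac12.\qedhere
\]
\end{proof}

\subsection{Every Spectral Filter Has a Short-Context Counterpart}

\begin{lemma}\label{lem:short}
Let $7s^2\le L\le T$. In Algorithm~\ref{alg:flat} we have $\norm{f_t}^2\le c_0k\log^4T$, and every $M\in\K_r$ satisfies
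\[
\sum_{t=1}^T\norm{z_t-Mf_t}^2\le\left(1+\frac{14s^2}L\right)\Loss(M)+\frac{3r^2}T .
\]
\end{lemma}

\begin{proof}
We have $m\ge L/s-1\ge L/(2s)\ge3$. Let $P(\alpha)=\sum_jp_j\alpha^{n-j}$ and $\gamma=(1+3/m)^s\le e^{6s^2/L}$. By Lemma~\ref{lem:flat}, $|p|^2\le\gamma$ on the unit circle and $|P|\le2^{-s}$ on $[0,1]$. By Parseval's identity, convolution with $p$ has norm at most $\sqrt\gamma$ on square-summable sequences.

In particular, $\sum_{j\ge1}p_j^2\le\gamma-1\le12s^2/L$. So $\norm p_1\le1+\sqrt{12}\,s$ by Cauchy--Schwarz. Each of the $k$ blocks of $f_t$ has norm at most $\norm p_1\norm{v_i}_1=O(\log^2T)$, by Lemma~\ref{lem:hsz}. This proves the first claim.

Define the tail map $\mathcal Rv=((p*v)(j))_{n\le j<T}$ on $\R^T$. For $n\le j<T$ we have $(p*\mu_\alpha)(j)=(1-\alpha)\alpha^{j-n}P(\alpha)$. Hence $\norm{\mathcal R\mu_\alpha}\le2^{-s}$, and
\[
\sum_{i=1}^T\sigma_i\norm{\mathcal R\phi_i}^2=\mathrm{tr}(\mathcal RH_T\mathcal R^\top)=\int_0^1\norm{\mathcal R\mu_\alpha}^2d\alpha\le4^{-s}.
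\]
Also $\sum_i\norm{\mathcal R\phi_i}^2\le\gamma T$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
\sum_{i=1}^T\norm{\mathcal Rv_i}^2=\sum_{i=1}^T\sigma_i^{1/2}\norm{\mathcal R\phi_i}^2\le2^{-s}\sqrt{\gamma T}.
\end{equation}

Let $\varepsilon_t=y_t-\hat y_t^M$ for $t\le T$. This is zero for $t\le0$. Convolving with $p$, and using that $u_{t-1-j}=0$ when $j\ge T$, we get
\[
z_t-Mf_t=(p*\varepsilon)_t+\tau_t,\qquad\tau_t=\sum_{i=1}^kM_i\sum_{j=n}^{T-1}(p*v_i)(j)\,u_{t-1-j}.
\]
Cauchy--Schwarz gives $\norm{\tau_t}^2\le kr^2T\sum_i\norm{\mathcal Rv_i}^2$. Since $k\le T$ and $2^{-s}\le T^{-6}$, \eqref{eq:tail} yields $\sum_t\norm{\tau_t}^2\le\gamma r^2/T^2$. Moreover, $\sum_t\norm{(p*\varepsilon)_t}^2\le\gamma\,\Loss(M)$. The inequality $\norm{x+x'}^2\le(1+1/T)\norm x^2+(1+T)\norm{x'}^2$ now gives
\[
\sum_t\norm{z_t-Mf_t}^2\le(1+1/T)\,\gamma\,\bigl(\Loss(M)+r^2/T\bigr).
\]
Finally, $(1+1/T)\gamma\le e^{7s^2/L}\le1+14s^2/L\le3$.
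\end{proof}

\section{Lower Bound for Arbitrary Sequences}\label{app:lower}

We first define the distribution. Let $n=\lfloor\frac1{15}\log(L/\nu^2)\rfloor$ and $b=\lfloor L/n\rfloor$. The hypotheses of Theorem~\ref{thm:lower} give $2\le n\le L$, and so $L/2\le nb\le L$. Put
\[
\alpha_l=e^{-l/(nb)},\qquad g(j)=\frac1n\sum_{l=1}^n(1-\alpha_l)\alpha_l^j\quad(j\ge0).
\]
The weights $g(j)$ are positive and sum to $1$. Let $\xi_0,\xi_1,\dots$ and $\eta_1,\eta_2,\dots$ be independent, each with density $\cos^2(\pi x/2)$ on $[-1,1]$. They have mean zero and variance $\varsigma^2\le1/3$. Set
\[
u_t=\xi_{\lfloor t/b\rfloor},\qquad\bar\Delta_t=\sum_{j\ge0}g(j)u_{t-1-j},\qquad y_t=y_{t-1}+\bar\Delta_t+\nu\eta_t .
\]
Then $|u_t|\le1$ and $|\Delta_t|\le2$. For a given round $t$, let $Z$ be the vector of those $\xi_i$ and $\eta_j$ that determine $u_0,\dots,u_{t-1}$ and $y_1,\dots,y_{t-1}$. These observations and $\bar\Delta_t$ are linear functions of $Z$.

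\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The benchmark.} The first $T$ coordinates of $g$ form the vector $\bar g=\frac1n\sum_l\mu_{\alpha_l}$. Take $M_i^\circ=\sigma_i^{-1/4}\phi_i^\top\bar g$. By Lemma~\ref{lem:hsz}, $|M_i^\circ|\le2$, and for large $T$,
\[
\Bigl\|\bar g-\sum_{i\le k}M_i^\circ v_i\Bigr\|^2\le\sum_{i>k}\sqrt{6\sigma_i}\le T^{-5}.
\]
The noise is centered and independent of the inputs, so
\begin{equation}\label{eq:bench}
\E\,\Loss(M^\circ)\le\nu^2\varsigma^2T+T^{-3}\le\nu^2T .
\end{equation}

\emph{The learner.} By conditioning on its randomness, we may assume it is deterministic. Let $F_t(Z)=y_{t-1}+\bar\Delta_t-\hat y_t$. Since $\eta_t$ is independent of $Z$, we have $\E(y_t-\hat y_t)^2=\nu^2\varsigma^2+\E F_t^2$. We may assume this is finite.

For $t\ge3L$, take the direction $\mathbf v$ of Lemma~\ref{lem:direction} below. Moving $Z$ along $\mathbf v$ does not change the prediction of a delayed learner. Hence $F_t(Z+\theta\mathbf v)=F_t(Z)+\theta$ within the support of $Z$. The density $\rho$ of $Z$, extended by zero, is continuously differentiable and compactly supported. Integrating by parts along each line parallel to $\mathbf v$ gives
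\[
\E[F_t\,\partial_{\mathbf v}\log\rho]=-1 .
\]
The score $\partial_{\mathbf v}\log\rho=-\pi\sum_i\mathbf v_i\tan(\pi Z_i/2)$ is a sum of independent centered terms, with second moment $\pi^2\norm{\mathbf v}^2$. Cauchy--Schwarz justifies the use of Fubini's theorem above, and it gives
\[
\E F_t^2\ge\frac1{\pi^2\norm{\mathbf v}^2}\ge\frac{\nu^2n^2}{3\pi^2e^9L}.
\]
There are at least $T/2$ rounds with $t\ge3L$, and $n\ge\frac1{30}\log(L/\nu^2)$. Sum over $t$ and subtract \eqref{eq:bench}. The term $T^{-3}$ is absorbed for large $T$, because $\nu^2T/L\ge T^{-2}$.
\end{proof}

\subsection{A Direction the Learner Cannot See}

\begin{lemma}\label{lem:direction}
For $3L\le t\le T$ there is a vector $\mathbf v$ with $\norm{\mathbf v}^2\le3e^9L/(n\nu)^2$ and the following property. Adding $\mathbf v$ to $Z$ increases $\bar\Delta_t$ by $1$, and leaves $(u_j,y_j)$ unchanged for $j\le t-3L$ and for $t-L\le j<t$.
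\end{lemma}

\begin{proof}
Let $t_0$ be the largest multiple of $b$ with $t_0\le t-L$. For $j\ge t_0$ put $\omega_j=e^{-(j-t_0)/(nb)}$. Since $t-t_0<L+b\le3nb$, we have $\omega_t\ge e^{-3}$.

\emph{Step 1: a concentrated trend.} Consider the Fej\'er polynomial
\[
\Phi(x)=\prod_{i=1}^{n-1}\left(1-\frac x{\sin^2(\pi i/n)}\right),\qquad\Phi(\sin^2\theta)=\left(\frac{\sin n\theta}{n\sin\theta}\right)^2 .
\]
On $(0,1]$ it satisfies $0\le\Phi(x)\le\min\{1,1/(n^2x)\}$. Define
\[
Q(\omega)=\frac\omega{\omega_t}\Phi(\omega-\omega_t)=\sum_{l=1}^nq_l\omega^l,\qquad\psi_j=Q(\omega_j)=\sum_{l=1}^nq_l\alpha_l^{j-t_0}.
\]
Then $\psi_t=1$. For $t-L<j<t$ we have $e^{-3}(t-j)/L\le\omega_j-\omega_t\le1$, and so
\begin{equation}\label{eq:psi}
\sum_{t-L<j<t}\psi_j^2\le e^6\int_0^\infty\min\left\{1,\frac{e^3L}{n^2x}\right\}^2dx=\frac{2e^9L}{n^2}.
\end{equation}
As a polynomial in $\omega$, the $i$th factor of $\Phi(\omega-\omega_t)$ has coefficient norm at most $3/\sin^2(\pi i/n)$. Since $\prod_{i=1}^{n-1}\sin(\pi i/n)=n/2^{n-1}$, we get $\norm Q_1\le e^312^{n-1}/n^2\le2\cdot12^n/n^2$.

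\emph{Step 2: creating the trend with hidden inputs.} For $i=0,\dots,n$, add a number $\theta_i$ to the variable $\xi$ that gives the input on the block $[t_0-(i+1)b,\,t_0-ib)$. These blocks lie strictly between $t-3L$ and $t-L$, because $(n+2)b\le2L$. Write $\Theta(\beta)=\sum_{i=0}^n\theta_i\beta^i$, and let $\beta_l=e^{-l/n}$ for $l=0,\dots,n$. For $j\ge t_0$, summing geometric series shows that $\bar\Delta_j$ changes by
\[
\frac1n\sum_{l=1}^n(1-\beta_l)\,\Theta(\beta_l)\,\alpha_l^{j-t_0}.
\]
Choose $\Theta$ by interpolation at $\beta_0=1,\beta_1,\dots,\beta_n$, with
\[
\Theta(\beta_l)=\frac{nq_l}{1-\beta_l}\quad(1\le l\le n),\qquad\Theta(1)=\frac1b\sum_{j=t-L+1}^\infty\psi_j .
\]
Then $\bar\Delta_j$ changes by $\psi_j$ for every $j\ge t_0$. Because $g$ sums to $1$, the changes of $\bar\Delta_j$ over all $j\ge1$ sum to $b\,\Theta(1)$. By the choice of $\Theta(1)$, the changes with $j\le t-L$ sum to zero. So $y_{t-L}$ is unchanged.

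We now bound $\Theta$. We have $1-\beta_l\ge1/(2n)$ and $\sum_{j\ge1}\alpha_l^j\le nb$ for $l\ge1$. So all $n+1$ prescribed values have modulus at most $2n^2\norm Q_1\le4\cdot12^n$. The nodes lie in $[0,1]$ and satisfy $|\beta_l-\beta_{l'}|\ge|l-l'|/(en)$. The coefficient norms of the Lagrange basis polynomials therefore sum to at most
\[
\sum_{l=0}^n\frac{(2en)^n}{l!\,(n-l)!}=\frac{(4en)^n}{n!}\le(4e^2)^n .
\]
Hence $\norm\Theta_1\le4(48e^2)^n\le e^{7n}$, where we used $n\ge2$.

\emph{Step 3: hiding the trend in the noise.} For $t-L<j<t$, add $-\psi_j/\nu$ to $\eta_j$. This restores $y_j$ for all such $j$. Let $\mathbf v$ collect the changes of Steps 2 and 3. It has the required effect, and by \eqref{eq:psi},
\[
\norm{\mathbf v}^2\le e^{14n}+\frac{2e^9L}{(n\nu)^2}\le\frac{3e^9L}{(n\nu)^2},
\]
since $n^2e^{14n}\le e^{15n}\le L/\nu^2$.
\end{proof}

\section{Length Generalization for Noiseless Systems}\label{app:noiseless}

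Theorems~\ref{thm:noiseless} and~\ref{thm:wedge} are instances of one general statement.

\begin{theorem}\label{thm:general}
Suppose \eqref{eq:lds} holds with $\norm D\le\epsilon_0$ and $\norm{CA^iB}\le\epsilon_0$ for all $i\ge0$. Suppose that for all $t\le T$ we have $\norm{y_t-2y_{t-1}+y_{t-2}}\le2\epsilon_0$, and that for all $t\le T$ and $1\le n\le N$,
\[
\ell_n+1\le an,\qquad\norm{P_n}_1\le e^{an},\qquad\norm{CP_n(A)x_t}\le\epsilon_n .
\]
Then level $n$ of Algorithm~\ref{alg:cascade} makes at most $15a^2n^2d$ mistakes, and
\[
\sum_{t=1}^T\norm{y_t-\hat y_t}^2\le\epsilon_0^2\left(500a^2d+4\cdot16^{-N}T\right).
\]
\end{theorem}

We need the preconditioning identity of \citet{usp}, in our indexing.

\begin{lemma}\label{lem:usp}
If \eqref{eq:lds} holds and $P(\alpha)=\sum_{j=0}^\ell p_j\alpha^{\ell-j}$, then
\[
\sum_{j=0}^\ell p_jy_{t-j}=CP(A)x_{t-1-\ell}+\sum_{i=0}^\ell G_iu_{t-1-i},\qquad G_i=p_iD+\sum_{j<i}p_jCA^{i-j-1}B .
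\]
\end{lemma}

\begin{proof}
Substitute $x_{t-1-j}=A^{\ell-j}x_{t-1-\ell}+\sum_{i=j+1}^\ell A^{i-j-1}Bu_{t-1-i}$ into $y_{t-j}=Cx_{t-1-j}+Du_{t-1-j}$, multiply by $p_j$, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Counting mistakes.} Fix $n$ and let $K$ be the number of mistakes at level $n$. Let $G=[G_0,\dots,G_{\ell_n}]$ be given by Lemma~\ref{lem:usp} for $P_n$. Every pair $(f,z)\in S_n$ has $\norm{z-Gf}\le\epsilon_n$. Each $G_i$ has $d$ columns and operator norm at most $\epsilon_0e^{an}$, so
\[
\lambda_n\norm G_F^2\le e^{-6an}\cdot an\,d\,\epsilon_0^2e^{2an}\le d\,\epsilon_0^2e^{-3an}\le d\,\epsilon_n^2 .
\]
Apply Lemma~\ref{lem:ridge} to the pairs of $S_n$. Each had prediction error greater than $2\epsilon_n$ when it was appended. Hence $4\sum_t1/(1+\chi_t)\le K+d$, which rearranges to $3K\le d+4\sum_t\chi_t/(1+\chi_t)$.

The features have dimension $(\ell_n+1)d$ and squared norm at most $\ell_n+1$. Put $x=K/d$. The second part of Lemma~\ref{lem:ridge} and the inequality $\log(1+x)\le\sqrt x$ give
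\[
3x\le1+4an\log(1+x/\lambda_n)\le1+24a^2n^2+4an\sqrt x\le1+28a^2n^2+x .
\]
So $K\le15a^2n^2d$.

\emph{Summing the errors.} By assumption, $\norm{y_t-\hat y_t^0}\le2\epsilon_0$. Suppose that $\norm{y_t-\hat y_t^{n-1}}\le2\epsilon_{n-1}$ and that level $n$ makes no mistake in round $t$. Then $y_t$ lies in the ball onto which $\tilde y_t^n$ is projected, so $\norm{y_t-\hat y_t^n}\le2\epsilon_n$. By induction, a round with no mistake has error at most $2\epsilon_N$.

If instead the lowest level with a mistake is $n$, then $\norm{y_t-\hat y_t^{n-1}}\le2\epsilon_{n-1}$. The remaining levels move the forecast by at most $\sum_{j\ge n-1}2\epsilon_j=\frac83\epsilon_{n-1}$, so the error is at most $5\epsilon_{n-1}$. The total loss is therefore at most
\[
4\epsilon_N^2T+\sum_{n\ge1}15a^2n^2d\cdot25\epsilon_0^2\,16^{1-n}\le\epsilon_0^2\left(4\cdot16^{-N}T+500a^2d\right).\qedhere
\]
\end{proof}

\subsection{Positive Semidefinite Systems}

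\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
For $\alpha\in[0,1]$ we have $\binom{i+2}2(1-\alpha)^2\alpha^i\le(1-\alpha)^2\sum_{j\le i}(j+1)\alpha^j\le1$. Hence
\[
\sum_{i\ge0}\norm{(A-I)^2A^i}\le\sum_{i\ge0}\frac2{(i+1)(i+2)}=2 .
\]
Since $x_t=\sum_{i\ge0}A^iBu_{t-1-i}$, it follows that $\norm{(A-I)^2x_t}\le2\norm B$. Thus $\norm{CP_n(A)x_t}\le4\kappa4^{-n}\le\epsilon_n$.

Lemma~\ref{lem:usp} with $P=(\alpha-1)^2$ gives $\norm{y_t-2y_{t-1}+y_{t-2}}\le2\kappa+3\cdot4\kappa=2\epsilon_0$. Also $\ell_n+1=n+3\le\min(4n,L)$. The roots of $P_n$ lie in $[0,1]$, so $\norm{P_n}_1\le2^{n+2}\le e^{4n}$. Theorem~\ref{thm:general} now gives the loss bound.

The predictor changes only after a mistake, hence at most $\sum_{n\le L-3}240n^2d\le80dL^3$ times. The regret bound follows because every benchmark has nonnegative loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiselesslower}]
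It suffices to prove each bound on average over a random instance. For the first, take $B=0$ and let $u_0,\dots,u_{d-1}$ be the standard basis vectors. Let $D$ be diagonal, padded with zero rows, with independent uniform entries $\pm\kappa$. Each of the first $d$ rounds reveals a fresh sign and costs at least $\kappa^2$ in expectation.

For the second bound we use one input and one output coordinate. Let $\alpha_1,\dots,\alpha_L$ be the alternation points of $\mathcal T_{L-1}$, and let $\rho_i=1/\prod_{j\ne i}(\alpha_i-\alpha_j)$. By Lagrange interpolation, $\sum_i\rho_i\alpha_i^j$ equals $0$ for $j\le L-2$ and $1$ for $j=L-1$. The signs of $\rho_i$ and $\mathcal T_{L-1}(\alpha_i)$ agree, so
\[
1=\sum_i\rho_i\mathcal T_{L-1}(\alpha_i)=2\cdot4^{1-L}\norm\rho_1 .
\]
Take $A=\mathrm{diag}(\alpha_i)$, $B_i=(\kappa|\rho_i|/\norm\rho_1)^{1/2}$, $C_i=\mathrm{sign}(\rho_i)B_i$ and $D=0$. Then $\norm B\norm C=\kappa$ and
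\[
y_t=8\kappa4^{-L}u_{t-L-1}+(\text{a function of }u_0,\dots,u_{t-L-2}).
\]
Let the inputs be independent uniform signs, and let $t\ge L+2$. Condition on the learner's randomness and on all inputs except $u_{t-L-1}$. This fixes both the window of round $t$ and the earlier predictor $\pi_{t-L-1}$. So with probability at least $1/2$, that predictor applied in round $t$ has squared error at least $64\kappa^216^{-L}$.

The expected number of such rounds is at least $(T-L-1)/2$. There are at most $K(L+1)$ rounds with $\pi_t\ne\pi_{t-L-1}$, and discarding them gives the second bound. For the last claim, note that $16^{-L}(2K+1)(L+1)=O(d)$ when $K\le80dL^3$.
\end{proof}

\subsection{Systems with Complex Eigenvalues}

We use the Faber polynomial bound of \citet{mh2026}: for all $\delta\in(0,\pi)$ and $\ell\ge1$, some real monic polynomial of degree $\ell$ has modulus at most $2e^{-\ell\delta^2/\pi^2}$ on $\mathcal W_\delta$. Applying it directly to $CP_n(A)x_t$ loses a factor $t$, since the hidden state may grow. A contour integral removes this factor.

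\begin{proof}[Proof of Theorem~\ref{thm:wedge}]
Implied constants in this proof depend only on $\delta$. Let $F$ be the polynomial above with $\ell=\lceil\pi^2\delta^{-2}\log16\rceil$, so that $|F|\le1/8$ on $\mathcal W_\delta$. By continuity, choose $0<\rho<\min(\delta,1)/2$ such that $|F|\le1/4$ on
\[
\Omega=\{|z|\le1+\rho,\ |\arg z|\le\pi-\delta+\rho\}\cup\{|z|\le\rho\}.
\]
The boundary $\Gamma$ of $\Omega$ consists of two circular arcs and two radial segments. It encloses $\mathcal W_\delta$ at positive distance. It meets the unit circle only at $\zeta=e^{i(\pi-\delta+\rho)}$ and $\bar\zeta$, both on the radial segments. Therefore the real monic polynomials $P_n(z)=(z-\zeta)(z-\bar\zeta)F(z)^n$ satisfy
\begin{equation}\label{eq:contour}
|P_n(z)|=O\bigl(4^{-n}\,\bigl||z|-1\bigr|\bigr)\qquad\text{on }\Gamma .
\end{equation}

For $z\in\Gamma$, let $R_t(z)=C(zI-A)^{-1}x_t$. Diagonalizing $A$ gives $\norm{C(zI-A)^{-1}A^jB}=O(\kappa)$ uniformly in $j\ge0$, and so $\norm{R_t(z)}=O(\kappa t)$. For $0\le t<2T$,
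\[
R_{t+1}(z)-zR_t(z)=C(zI-A)^{-1}Bu_t-Cx_t .
\]
The right side has norm $O(\kappa)$, because $Cx_t=y_{t+1}-Du_t$.

Fix $0\le t\le T$. If $|z|<1$, running this recursion forward from $R_0=0$ gives $\norm{R_t(z)}=O(\kappa/(1-|z|))$. If $|z|>1$, running it backward from time $t+T$ gives
\[
\norm{R_t(z)}=O\left(\kappa T|z|^{-T}+\frac\kappa{|z|-1}\right)=O\left(\frac\kappa{|z|-1}\right),
\]
since $|z|^T\ge T(|z|-1)$. Combining these bounds with \eqref{eq:contour} and Cauchy's formula,
\[
\norm{CP_n(A)x_t}=\left\|\frac1{2\pi i}\oint_\Gamma P_n(z)R_t(z)\,dz\right\|=O(\kappa4^{-n}).
\]

Finally, $\deg P_n=\ell n+2$, $\norm{P_n}_1\le4\norm F_1^n$, $\norm{CA^jB}\le\kappa$, and $\norm{y_t-2y_{t-1}+y_{t-2}}\le4\kappa$. So Theorem~\ref{thm:general} applies with $\epsilon_0=O(\kappa)$, $a=O(1)$ and $N=\lfloor(L-3)/\ell\rfloor$, and the context length is at most $L$. Since $\ell\le40/\delta^2$, we have $16^{-N}=O(e^{-c_2\delta^2L})$ with $c_2=(\log16)/40$.
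\end{proof}

\end{document}
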